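# A short proof of the Babu–Canty–Chaubey theorem on Bernstein smoothing of the empirical distribution function

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a sample of size $n$ from a distribution on $[0,1]$ with a Lipschitz density. Babu, Canty and Chaubey showed that, for $n^{2/3}\le m\le (n/\log n)^2$, the empirical distribution function and its Bernstein polynomial of degree $m$ are almost surely at uniform distance $O((n^{-1}\log n)^{1/2}(m^{-1}\log m)^{1/4})$. We give a short, self-contained proof, in which the difference is treated as a single average of bounded variables with a small second moment. It needs neither an oscillation bound for the empirical process nor a binomial tail estimate, and it removes the factor $(\log m)^{1/4}$. Under the same assumption on the density, we also give short proofs of their theorems on strong consistency of the density estimator and on its asymptotic normality at interior points where the density is positive, under their conditions on degree and smoothness or weaker ones.

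*MSC:* 62G05; 62G07; 62G30

*Keywords:* Bernstein polynomial; Empirical distribution function; Almost sure rate; Asymptotic normality

## 1. Introduction

Bernstein polynomials provide smooth estimators that respect the support of a distribution on a compact interval. Vitale (1975) used them to estimate a density. Babu, Canty and Chaubey (2002), referred to below as BCC, developed the asymptotic theory for the distribution function together with its derivative. Ouimet (2021) gives a detailed survey of the subject.

Let $X_1,X_2,\ldots$ be i.i.d. on $[0,1]$ with distribution function $F$, and let $F_n(x)=n^{-1}\sum_{i=1}^n I\{X_i\le x\}$. The estimators are

$$
\tilde F_{n,m}(x)=\sum_{k=0}^m F_n(k/m)\,b_k(m,x),\qquad b_k(m,x)=\binom mk x^k(1-x)^{m-k},\tag{1.1}
$$

and its derivative

$$
\tilde f_{n,m}(x)=m\sum_{k=0}^{m-1}\bigl(F_n((k+1)/m)-F_n(k/m)\bigr)\,b_k(m-1,x).\tag{1.2}
$$

Write $\|\cdot\|$ for the supremum norm on $[0,1]$. We regard Theorem 2.2 of BCC as their main result. It states that if $F$ has a Lipschitz density on $[0,1]$ and $n^{2/3}\le m\le(n/\log n)^2$, then

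$$
\|\tilde F_{n,m}-F_n\|=O\bigl((n^{-1}\log n)^{1/2}(m^{-1}\log m)^{1/4}\bigr)\quad\text{a.s.}\tag{1.3}
$$

This rate is $o(n^{-1/2})$, so the smooth estimator inherits the first-order limit theory of $F_n$.

BCC prove (1.3) by splitting the sum in (1.1) according to whether $|k-mx|\le(m\log m)^{1/2}$. A binomial tail estimate disposes of the outer terms. The inner terms are bounded by the largest local increment of $F_n-F$, which is estimated in a separate lemma by a discretization involving two scales. The later proofs known to us, such as that of Ouimet (2021, Theorem 4) on the simplex, follow the same plan. For kernel and wavelet estimators, Giné and Nickl (2009, 2010) proceed differently. They view the difference between the smoothed and unsmoothed distribution functions as an empirical process with small variance, and control it by entropy bounds and Talagrand's inequality.

We take the viewpoint of Giné and Nickl, but the positivity and monotonicity of Bernstein smoothing let us dispense with their tools. We compare $\tilde F_{n,m}$ at a point $x$ with $F_n$ at a *neighbouring* point $y$ of a grid. The difference is an average of i.i.d. bounded variables, whose second moment is $O(m^{-1/2})$ by Jensen's inequality. Since both functions are monotone, these comparisons already control the supremum. Section 2 carries this out.

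Section 3 treats the density estimator. There a single Fourier integral and a one-line bound replace the local limit theorem and the variance expansion used by BCC. Thus all five of their asymptotic theorems are proved below, and our theorems carry the same numbers as theirs.

We shall use a standard probabilistic form of (1.1); see, for example, Adell et al. (2025). Let $U_1,\ldots,U_m$ be independent uniform variables on $[0,1]$, independent of the sample, and put $T_x=m^{-1}\sum_{j=1}^m I\{U_j\le x\}$. Then $mT_x$ is binomial with parameters $m$ and $x$, so

$$
ET_x=x,\qquad E(T_x-x)^2\le\frac1{4m}.\tag{1.4}
$$

With $E^*$ denoting expectation over the $U_j$ alone,

$$
\tilde F_{n,m}(x)=E^*F_n(T_x).\tag{1.5}
$$

In particular, $\tilde F_{n,m}$ is non-decreasing, because $T_x$ is non-decreasing in $x$.

## 2. Asymptotic behaviour of $\tilde F_{n,m}$

From now on $n\ge3$ and

$$
a_n=(n^{-1}\log n)^{1/2}.
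$$

For completeness we begin with consistency, where the argument of BCC needs no change.

**Theorem 2.1.** *If $F$ is continuous, then $\|\tilde F_{n,m}-F\|\to0$ a.s. as $m,n\to\infty$.*

**Proof.** By (1.5), $|\tilde F_{n,m}(x)-F(x)|\le\|F_n-F\|+E|F(T_x)-F(x)|$. The first term tends to zero a.s. by the Glivenko–Cantelli theorem. The second tends to zero uniformly in $x$, by (1.4), Chebyshev's inequality and the uniform continuity of $F$. $\square$

The main theorem contains (1.3).

**Theorem 2.2.** *Suppose that $F$ has a density $f$ with $|f(u)-f(v)|\le L|u-v|$ on $[0,1]$, and let $C=\|f\|$. With probability at least $1-4n^{-2}$,*

$$
\|\tilde F_{n,m}-F_n\|\le\frac{L}{8m}+(3C+5)\,a_nm^{-1/4}\qquad\text{for all }1\le m\le(n/\log n)^2.\tag{2.1}
$$

*Consequently, almost surely as $n\to\infty$,*

$$
\|\tilde F_{n,m}-F_n\|=O\bigl((n^{-1}\log n)^{1/2}m^{-1/4}\bigr),\tag{2.2}
$$

*uniformly for $(n/\log n)^{2/3}\le m\le(n/\log n)^2$. In particular, $\|\tilde F_{n,n}-F_n\|=O(n^{-3/4}(\log n)^{1/2})$ a.s.*

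The only auxiliary result is the following elementary form of Bernstein's inequality.

**Lemma 2.1.** *Let $\bar Z$ be the average of i.i.d. variables $Z_1,\ldots,Z_n$ with $|Z_1|\le1$ and $EZ_1^2\le cs^2$, where $s\ge a_n$. Then*

$$
P\bigl(|\bar Z-EZ_1|>(c+5)a_ns\bigr)\le2n^{-5}.
$$

**Proof.** Put $\mu=EZ_1$ and $\lambda=a_n/s\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$
Ee^{\lambda Z_1}\le1+\lambda\mu+ca_n^2\le\exp(\lambda\mu+ca_n^2).
$$

As $na_n^2=\log n$, it follows that $Ee^{n\lambda(\bar Z-\mu)}\le n^c$. Markov's inequality gives $P(\bar Z-\mu>(c+5)a_ns)\le n^c\,n^{-(c+5)}$. The same argument applies to $-Z_i$. $\square$

**Proof of Theorem 2.2.** The condition $m\le(n/\log n)^2$ says precisely that $a_n\le m^{-1/4}$. Hence $1/n\le a_n^2\le a_nm^{-1/4}\le m^{-1/2}$.

Let $x,y\in[0,1]$ with $|x-y|=1/n$. By (1.5), $\tilde F_{n,m}(x)-F_n(y)$ is the average of the i.i.d. variables

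$$
Z_i=E^*\bigl(I\{X_i\le T_x\}-I\{X_i\le y\}\bigr)\in[-1,1].
$$

The two indicators differ only when $X_i$ lies between $T_x$ and $y$. So Jensen's inequality and (1.4) give

$$
EZ_1^2\le E|F(T_x)-F(y)|\le C\bigl(E|T_x-x|+1/n\bigr)\le2Cm^{-1/2}.\tag{2.3}
$$

Also $|F(t)-F(x)-f(x)(t-x)|\le L(t-x)^2/2$, so that, again by (1.4),

$$
|EZ_1|=|EF(T_x)-F(y)|\le\frac L{8m}+\frac Cn .
$$

Lemma 2.1 with $c=2C$ and $s=m^{-1/4}$ now shows that

$$
|\tilde F_{n,m}(x)-F_n(y)|\le\frac L{8m}+(3C+5)\,a_nm^{-1/4},\tag{2.4}
$$

except on an event of probability at most $2n^{-5}$.

The grid $\{0,1/n,\ldots,1\}$ has $2n$ ordered pairs of neighbours, and there are at most $n^2$ values of $m$. Thus (2.4) holds for all of these at once with probability at least $1-4n^{-2}$. If $t$ lies between the neighbours $u<v$, monotonicity gives

$$
\tilde F_{n,m}(u)-F_n(v)\le\tilde F_{n,m}(t)-F_n(t)\le\tilde F_{n,m}(v)-F_n(u),\tag{2.5}
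$$

which proves (2.1).

Finally, $1/m\le a_nm^{-1/4}$ when $m\ge(n/\log n)^{2/3}$, and (2.2) follows from the Borel–Cantelli lemma. $\square$

**Remark 2.1.** The sandwich (2.5) is the classical device from the proof of the Glivenko–Cantelli theorem. What shortens the argument is that in (2.3) we average over the binomial weights *before* applying the exponential inequality. Only the mean distance $E|T_x-x|\le\frac12m^{-1/2}$ then enters. BCC first take a maximum over a window that carries nearly all of the binomial mass. That window has width of order $(m^{-1}\log m)^{1/2}$, which accounts for the extra logarithm in (1.3).

## 3. Asymptotic behaviour of $\tilde f_{n,m}$

In this section, as in Section 3 of BCC, $f$ is Lipschitz on $[0,1]$. We keep the constants $L$ and $C$ of Theorem 2.2, take $m\ge2$, and write

$$
M=m-1,\qquad\sigma^2=x(1-x),\qquad J_k=(k/m,(k+1)/m].
$$

For $0<x<1$ put $\gamma(x)=f(x)(4\pi\sigma^2)^{-1/2}$.

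Given $x\in[0,1]$, let $K$ be the step function equal to $m\,b_k(M,x)$ on $J_k$, $0\le k\le M$, and to zero elsewhere. It is the density of $W=(S+V)/m$, where $S$ is binomial with parameters $M$ and $x$, and $V$ is an independent uniform variable on $[0,1]$. By (1.2),

$$
\tilde f_{n,m}(x)=\frac1n\sum_{i=1}^nK(X_i),\qquad f_m(x):=E\tilde f_{n,m}(x)=\int_0^1Kf=Ef(W).\tag{3.1}
$$

The function $f_m$ is the derivative of the Bernstein polynomial of $F$, denoted $F_m^{*\prime}$ by BCC. Its representation through $W$ is known (see Adell et al., 2025), and our use of it for the bias follows Fathallah (2026, Appendix A).

From $m(W-x)=(S-Mx)+(V-x)$ and the binomial moments, we obtain

$$
E(W-x)=\frac{1-2x}{2m},\qquad E(W-x)^2=\frac{(m-2)\sigma^2+1/3}{m^2}\le\frac1{4m},\qquad E(W-x)^4=O(m^{-2}).\tag{3.2}
$$

In particular,

$$
|f_m(x)-f(x)|\le E|f(W)-f(x)|\le\tfrac12Lm^{-1/2}.\tag{3.3}
$$

Strong consistency follows by the argument of BCC, with Lemma 2.1 supplying the exponential bound.

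**Theorem 3.1.** *Almost surely, for all large $n$ and all $2\le m\le n/\log n$,*

$$
\|\tilde f_{n,m}-f\|\le(C+5)\,m^{1/2}a_n+\|f_m-f\|.
$$

*Hence $\|\tilde f_{n,m}-f\|\to0$ a.s. if $m\to\infty$ and $m=o(n/\log n)$.*

**Proof.** Apply Lemma 2.1 to $Z_i=I\{X_i\in J_k\}$, with $c=C$ and $s=m^{-1/2}\ge a_n$. There are at most $n^2$ pairs $(k,m)$. By the Borel–Cantelli lemma, almost surely for large $n$, all the corresponding deviations $\bar Z-EZ_1$ are at most $(C+5)a_nm^{-1/2}$ in absolute value. By (1.2), $\tilde f_{n,m}(x)-f_m(x)$ is $m$ times a convex combination of these deviations. This proves the inequality, and (3.3) gives the last assertion. $\square$

We turn to asymptotic normality. For the rest of the section, $x\in(0,1)$ is fixed.

**Theorem 3.2.** *If $f(x)>0$, $n^{2/3}/m\to0$ and $m/n^2\to0$, then*

$$
n^{1/2}m^{-1/4}\bigl(\tilde f_{n,m}(x)-f(x)\bigr)\xrightarrow{\mathscr D}\mathscr N(0,\gamma(x)).
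$$

**Theorem 3.3.** *Suppose that $f$ is twice differentiable at $x$, that $f(x)>0$, and that $n^{-1/5}m^{1/2}\to\delta\in(0,\infty)$. Put $b(x)=(1-2x)f'(x)+x(1-x)f''(x)$. Then*

$$
n^{2/5}\bigl(\tilde f_{n,m}(x)-f(x)\bigr)\xrightarrow{\mathscr D}\mathscr N\bigl(\tfrac12\delta^{-2}b(x),\,\delta\gamma(x)\bigr).
$$

Both theorems rest on a limit law for the centred estimator. BCC prove it for $m=o(n)$ and state Theorem 3.2 for $m\le n/\log n$. The wider range given here appears in Ouimet (2021, Theorem 8).

**Proposition 1.** *If $f(x)>0$, $m\to\infty$ and $m/n^2\to0$, then*

$$
n^{1/2}m^{-1/4}\bigl(\tilde f_{n,m}(x)-f_m(x)\bigr)\xrightarrow{\mathscr D}\mathscr N(0,\gamma(x)).
$$

**Proof of Theorem 3.2.** By (3.3), $n^{1/2}m^{-1/4}|f_m(x)-f(x)|\le L(n^{2/3}/m)^{3/4}\to0$. Now use Proposition 1. $\square$

**Proof of Theorem 3.3.** Let $R(t)$ be the remainder in the second-order Taylor expansion of $f$ at $x$. It is bounded on $[0,1]$ and is $o((t-x)^2)$ as $t\to x$. So for each $\varepsilon>0$ there is a constant $A_\varepsilon$ with

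$$
|R(t)|\le\varepsilon(t-x)^2+A_\varepsilon(t-x)^4,\qquad 0\le t\le1.
$$

By (3.2), $E|R(W)|=o(1/m)$, and therefore $f_m(x)-f(x)=b(x)/(2m)+o(1/m)$. Since $n^{2/5}/m\to\delta^{-2}$ and $n^{2/5}/(n^{1/2}m^{-1/4})\to\delta^{1/2}$, Proposition 1 gives the result. $\square$

For the proposition we need the height of $K$ and the integral of its square. Both come from one Fourier integral. The estimate of the integrand is the familiar one from proofs of local limit theorems (Feller, 1971, Section XV.5). For integral representations of $\sum_kb_k^2$, see Gavrea and Ivan (2014).

**Lemma 3.1.** *As $m\to\infty$, we have $\|K\|=O(m^{1/2})$ and $m^{-1/2}\int_0^1K^2\to(4\pi\sigma^2)^{-1/2}$.*

**Proof.** The numbers $b_k(M,x)$ are the Fourier coefficients of $\varphi(t)=(1-x+xe^{it})^M$, and $|\varphi(t)|=(1-4\sigma^2\sin^2(t/2))^{M/2}$. Put $\psi_m(u)=|\varphi(um^{-1/2})|\,I\{|u|\le\pi m^{1/2}\}$. The formula for Fourier coefficients and Parseval's identity give

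$$
m^{-1/2}\|K\|\le\frac1{2\pi}\int_{\mathbb R}\psi_m,\qquad m^{-1/2}\int_0^1K^2=\frac1{2\pi}\int_{\mathbb R}\psi_m^2 .
$$

For each $u$, $\psi_m(u)\to e^{-\sigma^2u^2/2}$. Moreover $\psi_m(u)\le e^{-\sigma^2u^2/\pi^2}$, because $|\sin(t/2)|\ge|t|/\pi$ on $[-\pi,\pi]$ and $2M\ge m$. Both assertions follow by dominated convergence. $\square$

**Proof of Proposition 1.** Since $K$ is the density of $W$, the bound (3.3) used for the bias also determines the variance. Indeed, by Lemma 3.1,

$$
\Bigl|EK(X_1)^2-f(x)\int_0^1K^2\Bigr|\le\|K\|\,E|f(W)-f(x)|=O(1),
$$

while $0\le EK(X_1)\le C$. Hence $m^{-1/2}\operatorname{Var}K(X_1)\to\gamma(x)>0$.

By (3.1), the statistic in the proposition is the sum of the centred i.i.d. variables $n^{-1/2}m^{-1/4}(K(X_i)-EK(X_1))$. Their variances add up to $\gamma(x)+o(1)$, and each variable is bounded in absolute value by

$$
n^{-1/2}m^{-1/4}\|K\|=O\bigl((m/n^2)^{1/4}\bigr)\to0.
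$$

The Lindeberg sums therefore vanish for large $n$, and the central limit theorem applies. $\square$

## References

Adell, J.A., Alcalá, J.T., Sangüesa, C., 2025. Random positive linear operators and their applications to nonparametric statistics. arXiv:2508.13931.

Babu, G.J., Canty, A.J., Chaubey, Y.P., 2002. Application of Bernstein polynomials for smooth estimation of a distribution and density function. J. Statist. Plann. Inference 105, 377–392.

Fathallah, H., 2026. Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd Edition. Wiley, New York.

Gavrea, I., Ivan, M., 2014. On a conjecture concerning the sum of the squared Bernstein polynomials. Appl. Math. Comput. 241, 70–74.

Giné, E., Nickl, R., 2009. An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. Probab. Theory Related Fields 143, 569–596.

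Giné, E., Nickl, R., 2010. Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. Bernoulli 16, 1137–1163.

Ouimet, F., 2021. Asymptotic properties of Bernstein estimators on the simplex. J. Multivariate Anal. 185, 104784. arXiv:2002.07758.

Vitale, R.A., 1975. A Bernstein polynomial approach to density function estimation. In: Puri, M.L. (Ed.), Statistical Inference and Related Topics, Vol. 2. Academic Press, New York, pp. 87–99.
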